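# A Short Proof of the Guarantees for Spectral Embedding and Clustering under Strong Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise spread over many coordinates can ruin the distances on which a spectral embedding is built. Wang and Ding recently showed that the latent geometry can still be recovered. They denoise the distances by cross-fitting, form a geometric graph at a data-driven radius, and extract communities from its eigenvectors.

We give a simpler proof of their guarantees, covering all six of their theorems with no added hypothesis and no loss in any rate. The geometric results come from one partition of the support into small pieces of nearly equal mass, one piece per observation. The kernel matrix then becomes an integral operator on the support, and one Schur test compares it with its population limit. Counting pieces gives exact and approximate recovery together. The denoising bound follows from one identity, which also removes a near-isotropy hypothesis.

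## 1 Introduction

Curved or nested groups cannot be told apart by their means. A graph that joins nearby observations can separate them, provided that the observed distances reflect the underlying geometry. In high dimensions this is a serious restriction. Consider
$$x_i=s_i+z_i\in\mathbb R^p,\qquad i\in[N],$$
where the signals $s_i$ lie in an unknown $m$-dimensional subspace and the $z_i$ are noise. The noise is *strong* when $\mathbb E\|s_1-s_2\|^2/\mathbb E\|z_1-z_2\|^2$ stays bounded.

Wang and Ding [1] showed that, even under strong noise, a suitable embedding converges to the eigenfunctions of an integral operator, and communities with separated supports can be recovered. Their main guarantee is a chain of six theorems: upper and lower bounds for denoising, two convergence theorems, and two consistency theorems. We prove all six, along with the corollary that joins them. No result of [1] is used as an input.

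### 1.1 Overview of the proofs

*Embedding.* The population limit in [1] passes through a sample step matrix, two cell matrices, and a step operator. A separate argument then moves from clean to noisy distances. We instead give observation $i$ a piece $V_i$ of the support, close to $s_i$ and of mass about $1/N$. The noisy distance matrix becomes a function on pairs of support points, and this function is close to the Euclidean distance. Noise and discretization are thus a single perturbation. The deterministic lemma that bounds its effect also compares the noisy and clean matrices.

*Recovery.* The two consistency theorems have separate probabilistic proofs in [1], with events for community sizes, neighbor distances, degrees, and spanning trees. Counting pieces estimates the sample size in a ball around *every* point of a regular support. That estimate replaces all of these events, and one induction proves both theorems.

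*Denoising.* We treat the plain and debiased estimators together. The bias of either is a trace, which one norm inequality controls. This replaces a three-term expansion and two further random matrix estimates in [1].

*Lower bound.* We spread a finite law over flat discs, so no curve has to be smoothed and thickened. Pairing the observations reduces the problem to independent two-point tests.

We do not treat three side results of [1]: embedding stability on unions of communities, the lower bound restricted to connected manifolds, and the example in which raw distances fail.

### 1.2 Related literature

For clean samples, the spectra of kernel matrices were related to those of integral operators in [2]. Recent results cover discontinuous kernels [3] and metric-measure Laplacians at a fixed bandwidth [4]. Our partition is a version of the transport construction of Calder and García Trillos [5], who perturb the density slightly so that every sample point receives equal mass. Viewing a matrix as a step kernel is standard in graph limit theory, and is applied to geometric graphs in [6].

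For noisy samples, Ding and Ma [7] treat a diverging signal-to-noise ratio, and Ageev and Aizenbud [8] treat perturbations below the bandwidth. Denoising by projection is studied in [9, 10]. Proving connectivity by covering the support is classical [11, 12], and the extraction of communities from individual eigenvectors follows [13].

The closest work is [1], to which the algorithms, statements, and rates are due. We also keep several of its ingredients and prove them again:

- the Gram matrix analysis in Steps 1 and 2 of Appendix A.1;
- the finite hard law and its entropy bound;
- the Voronoi cells and the isometry built from them;
- the use of order statistics, thin shells with the Schur test, and the Perron–Frobenius theorem.

Our contribution is the shorter route from these ingredients to the theorems.

### 1.3 Notation

Write $\mathbb B(x,t)$ for a closed ball, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues $\lambda_j$ are in decreasing order, with orthonormal eigenvectors $v_j$.

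A statement holds *with overwhelming probability* (w.o.p.) if, for each fixed $\nu>0$, it fails with probability at most $C_\nu N^{-\nu}$. It holds *w.o.p. on $\mathcal E$* if this bound applies to the event that $\mathcal E$ occurs and the statement fails. Implicit constants may depend on $\nu$ and on the constants in the assumptions. Those constants and the dimension $d$ are fixed, while everything else may vary with $N$. In proofs, $N$ is large.

### 1.4 Organization

Section 2 recalls the algorithms. Sections 3 and 4 state the embedding and recovery guarantees. Appendices A–C prove them, and Appendix D states the standard tools (T1)–(T7).

## 2 Methodology

### 2.1 Distance denoising

Split $[N]$, independently of the data, into three folds whose sizes differ by at most one. For a fold with data matrix $X$, one observation per column, put
$$G=X^\top X,\qquad \widetilde G=G-\lambda_{\min}(G)I,\qquad \widetilde m=\#\{j:\lambda_j(\widetilde G)>\lambda_1(\widetilde G)/\log(eN)\}.$$
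Let $Q$ have columns $v_j(\widetilde G)/\lambda_j(\widetilde G)^{1/2}$ for $j\le\widetilde m$, and let $\Psi=XQ$. Set $\kappa=\lambda_{\min}(G)/(p-\widetilde m)$ if debiasing is requested and $p-\widetilde m\ge20N$. Otherwise set $\kappa=0$.

For $i\ne j$, use the first fold that avoids both indices, and define
$$\widetilde D_{ij}=\Big[\|\Psi^\top(x_i-x_j)\|^2-2\kappa\operatorname{Tr}(\Psi^\top\Psi)\Big]_+^{1/2},\qquad \widetilde D_{ii}=0.\tag{1}$$

### 2.2 Radius selection and embedding

The input is any symmetric nonnegative matrix $D$ with zero diagonal. Fix an active set $I\subseteq[N]$, a count $1\le k<|I|$, and a level $\omega\in(0,1)$. For each $i\in I$, take the $k$-th smallest of the $D_{ij}$ with $j\in I\setminus\{i\}$. The *selected radius* $r$ is the $\lceil\omega|I|\rceil$-th smallest of these $|I|$ numbers.

The kernel function $W$ is always *regular*: on $[0,1]$,
$$0<c_W\le W\le M_W,\qquad |W(t)-W(t')|\le\Lambda_W|t^2-t'^2|.$$
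Put $w(t)=W(t)\mathbf 1\{t\le1\}$. The kernel matrix on $I$ has zero diagonal and entries $K_{ij}=w(D_{ij}/r)/|I|$ for $i\ne j$. The embedding coordinates are the vectors $\lambda_j(K)v_j(K)$.

### 2.3 Recursive clustering

Given the number $B$ of communities, start with $I=[N]$. At stage $\ell=1,\dots,B-1$:

1. Form $K$ on $I$ with count $k$ and level $\omega_\ell$.
2. Let $v_1$ be the first nonzero column, normalized, of the projector onto the leading eigenspace.
3. Give label $\ell$ to the support of $\lambda_1v_1$, and delete that support from $I$.

The remaining indices get label $B$. This is the zero-threshold algorithm of the consistency theorems in [1]. It *completes* if $|I|>k$ and $r>0$ at every stage. Otherwise it stops and gives all active indices the current label.

## 3 Guarantees for denoising and spectral embedding

### 3.1 Setting and assumptions

The signals are i.i.d. with a compactly supported law $\mu$. They lie in the range of a matrix $J\in\mathbb R^{p\times m}$ with orthonormal columns. Let $\Sigma=\operatorname{Cov}(J^\top s_1)$, with extreme eigenvalues $\theta_{\min}$ and $\theta_{\max}$. The clean distances are $D^s_{ij}=\|s_i-s_j\|$.

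**Assumption 1 (Signal).** $\mathbb Es_1=0$, $\theta_{\min}>0$, $\theta_{\max}/\theta_{\min}=o(\log N)$, and $\|\Sigma^{-1/2}J^\top s_1\|^2\le Cm$ almost surely.

Call a random vector *standard* if its coordinates are independent, with mean zero, variance one, and sub-Gaussian norms bounded by a constant.

**Assumption 2 (Noise).** $z_i=\Gamma^{1/2}g_i$, where $\Gamma\succeq0$ and the $g_i$ are i.i.d. standard vectors, independent of the signals.

**Assumption 3 (Regular law).** There are $L,R>0$ and constants $0<c_g\le C_g$ such that, for all $x\in\operatorname{supp}\mu$, $0<t\le R$, and $0<u\le1/2$,
$$c_g(t/L)^d\le\mu(\mathbb B(x,t))\le C_g(t/L)^d,\tag{2}$$
$$\mu\{y:(1-u)t<\|x-y\|\le(1+u)t\}\le C_gu(t/L)^d.\tag{3}$$

### 3.2 Denoising error and its optimality

Let $P_\perp=I-JJ^\top$, $\Gamma_\perp=P_\perp\Gamma P_\perp$, and
$$\sigma^2=\|\Gamma\|,\qquad \rho_N=\frac{\operatorname{Tr}\Gamma}{N\theta_{\min}},\qquad \widetilde a_N=\frac{\sigma^2+\|\Gamma_\perp\|_F/\sqrt N}{\theta_{\min}}.$$
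Debiasing is *active* if it is requested and $p-m\ge20N$. In that case, put $\bar\sigma^2=\operatorname{Tr}\Gamma_\perp/(p-m)$ and $\varepsilon_{\rm iso}=\|\Gamma-\bar\sigma^2I\|/\sigma^2$, read as zero if $\sigma=0$. Define
$$\widetilde b_N=\sigma\sqrt{1+\rho_N}\times\begin{cases}\sqrt m+\sqrt{\log N}&\text{if not active},\\ (m\log N)^{1/4}+\sqrt{\log N}+\sqrt m\big(\frac N{p-m}\big)^{1/4}+\sqrt{m\varepsilon_{\rm iso}}&\text{if active}.\end{cases}$$

**Theorem 1 (Denoising).** Let Assumptions 1 and 2 hold, with $m\log N=o(N)$ and $\widetilde a_N\log N\to0$. Then, w.o.p., $\widetilde m=m$ on every fold, and for all $i,j$,
$$|\widetilde D_{ij}-D^s_{ij}|\lesssim\widetilde a_ND^s_{ij}+\widetilde b_N.$$

In the active case, [1] also assumes $\varepsilon_{\rm iso}\le1/2$.

For the lower bound, fix $J$ with $m\ge\max\{2,d\}$, a scale $\bar\theta>0$, and a constant $C_*\ge3$. Let $\mathcal P_N$ consist of the models with noise $\mathcal N(0,\sigma^2I)$ whose clean law is centered, satisfies Assumption 3 for some $L$ and $R$, and obeys
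$$\bar\theta/2\le\theta_{\min}\le\theta_{\max}\le2\bar\theta,\qquad\|s_1\|\le C_*(m\bar\theta)^{1/2}.$$

**Theorem 2 (Minimax lower bound).** Suppose $\bar\theta\gg\sigma^2\log N$, $c_g\le2^{-d}$, and $C_g\ge2^d$. With $\psi_N=\sigma\{(m\log N)^{1/4}+\sqrt{\log N}\}$,
$$\inf_{\widehat D}\sup_{\mathcal P_N}\ \mathbb P\Big\{\max_{i,j}|\widehat D_{ij}-D^s_{ij}|\ge\psi_N/5\Big\}\to1.$$

The threshold in [1] is $\psi_N/64$.

### 3.3 Stability of the radius and convergence of the embedding

Fix deterministic nonnegative sequences $a_N\to0$ and $b_N$, and a constant $C_D$. The *affine event* is
$$\mathcal E_D=\{|D_{ij}-D^s_{ij}|\le C_D(a_ND^s_{ij}+b_N)\text{ for all }i,j\}.$$
Let $h_N(k)=L(k/N)^{1/d}$, $\xi_N=\max\{1,\log\log N\}$, and $C_h=\max\{4eC_g,16/c_g\}$. Write $h=h_N(k)$. A count $1\le k<N$ is *admissible* if
$$\mathcal H(k):=[C_h^{-1/d}h,\ C_h^{1/d}h]\subseteq\big[\xi_N\max\{b_N,h_N(\log N)\},\ R/\xi_N\big].$$
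The two error rates are
$$\delta=a_N+\frac{b_N}h+\frac{\log N}k,\qquad\beta=\Big(\frac{\log N}k\Big)^{1/(d+2)}.$$
Admissibility gives $k\ge\xi_N^d\log N$ and $\xi_Nb_N\le h\le R/\xi_N$. Hence
$$\delta\to0,\qquad\beta\to0,\qquad h/R\to0\qquad\text{uniformly over admissible }k.\tag{4}$$

In this subsection $I=[N]$. The quantities $r,K,\lambda_j,v_j$ come from $D$, and $r_s,K^s,\lambda^s_j,v^s_j$ come from $D^s$. Let $\mathcal N_i$ and $\mathcal N_i^s$ be the neighborhoods of $i$ in the graphs of $K$ and $K^s$.

**Proposition 3 (Radius and neighborhoods).** Under Assumption 3, w.o.p. $r_s\in\mathcal H(k)$ for all admissible $k$ and all $\omega$. Moreover, w.o.p. on $\mathcal E_D$, for all such $k,\omega$ and all $i$,
$$\Big|\frac r{r_s}-1\Big|\lesssim a_N+\frac{b_N}h,\qquad\frac{|\mathcal N_i\triangle\mathcal N_i^s|}{|\mathcal N_i\cup\mathcal N_i^s|}\lesssim\delta.$$

Let $\mathcal K_t$ be the operator on $L^2(\mu)$ with kernel $w(\|x-y\|/t)$, and put $\mathcal K=\mathcal K_{r_s}$. For a compact self-adjoint $T$, let $\gamma_1(T)\ge\gamma_2(T)\ge\cdots$ be its positive eigenvalues, padded with zeros. Let $\phi_j(T)$ be a unit eigenfunction for a positive $\gamma_j(T)$, and set $\operatorname{gap}_j(T)=\inf_{i\ne j}|\gamma_i(T)-\gamma_j(T)|$. For fixed $j$ and an admissible sequence $k$, the *gap condition* is
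$$\frac kN(\delta+\beta)=o\big(\operatorname{gap}_j(\mathcal K_t)\big)\quad\text{uniformly over }t\in\mathcal H(k).\tag{5}$$

**Theorem 4 (Clean embedding).** Under Assumption 3, the following hold w.o.p. on $\mathcal E_D$, for all $\omega$.

(a) For all admissible $k$, $\ \max_j|\lambda_j-\lambda_j^s|\le\|K-K^s\|\lesssim(k/N)\delta$.

(b) Under (5), there is a sign $\chi$ with
$$\|v_j-\chi v_j^s\|\lesssim\frac kN\frac{\delta}{\operatorname{gap}_j(\mathcal K)},\qquad\|\lambda_jv_j-\chi\lambda_j^sv_j^s\|\lesssim\Big(\frac kN\Big)^2\frac\delta{\operatorname{gap}_j(\mathcal K)}.$$

**Theorem 5 (Population limit).** Under Assumption 3, there is a linear isometry $U$ from $\mathbb R^N$ to step functions in $L^2(\mu)$, depending only on the clean sample and $k$, such that the following hold w.o.p. on $\mathcal E_D$, for all $\omega$.

(a) For all admissible $k$,
$$\sup_j|\lambda_j^+-\gamma_j(\mathcal K)|\le\|UKU^*-\mathcal K\|\lesssim\frac kN(\delta+\beta),$$
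where $\lambda_j^+=\max\{\lambda_j,0\}$ for $j\le N$ and $\lambda_j^+=0$ for $j>N$.

(b) Under (5), there is a sign $\chi'$ with
$$\|Uv_j-\chi'\phi_j(\mathcal K)\|_{L^2(\mu)}\lesssim\frac kN\frac{\delta+\beta}{\operatorname{gap}_j(\mathcal K)}.$$

## 4 Guarantees for community recovery

### 4.1 Communities and cores

Now let $\mu=\sum_{b=1}^B\alpha_b\mu_b$, with $B\ge2$ and $\alpha_b\ge c_\alpha>0$. The label of an observation is the component from which its signal is drawn. Let $\Delta$ be the least distance between the supports of two components.

**Assumption 4 (Regular cores).** Each $\operatorname{supp}\mu_b$ contains a compact connected *core* $S_b$ of positive mass. The law $\mu_b(\cdot\mid S_b)$ satisfies (2) for all $x\in S_b$ and $0<t\le\Delta$. The union $S=\bigcup_bS_b$ has $\mu(S)\ge1-\alpha_{\rm out}$.

The regular manifold communities of [1] satisfy this assumption with $S_b=\operatorname{supp}\mu_b$ and $\alpha_{\rm out}=0$.

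In this section, admissibility is defined with $R=\Delta/2$ and with $c_\alpha c_g$ in place of $c_g$. The *separation condition* is
$$\xi_N^2\max\{b_N,h_N(\log N)\}=o(\Delta).\tag{6}$$
Let $\mathcal O=\{i:s_i\notin S\}$. Let $\eta_N$ be the fraction of wrong labels, minimized over permutations of the labels.

### 4.2 Consistency of the recursion

**Theorem 6 (Strong consistency).** Suppose (6) and Assumption 4 hold, with $\alpha_{\rm out}=0$. Then admissible counts exist for large $N$. For any admissible sequence $k$ and any levels $\omega_\ell\in(0,1)$, w.o.p. on $\mathcal E_D$, the algorithm completes and $\eta_N=0$.

**Theorem 7 (Weak consistency).** Suppose (6) and Assumption 4 hold, with $\xi_N^{d+1}\alpha_{\rm out}=o((\Delta/L)^d)$. Then admissible counts $k\ge\xi_NN\alpha_{\rm out}$ exist for large $N$. Take any such sequence, and levels $\omega_\ell\in[\underline\omega,1-\underline\omega]$ for a fixed $\underline\omega\in(0,1/2]$. Then, w.o.p. on $\mathcal E_D$, the algorithm completes and
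$$\eta_N\le\frac{|\mathcal O|}N\lesssim\alpha_{\rm out}+\frac{\log N}N.$$
Also, $\mathbb E[\eta_N\mathbf 1_{\mathcal E_D}]\le\alpha_{\rm out}+C_\nu N^{-\nu}$ for each $\nu>0$.

**Corollary 8 (Denoised input).** Assume in addition the hypotheses of Theorem 1, and take $D=\widetilde D$, $a_N=\widetilde a_N$, and $b_N=\widetilde b_N$. Then Proposition 3 and Theorems 4–7 hold without the restriction to $\mathcal E_D$. In particular, for regular communities and no debiasing, all labels are recovered w.o.p. when $\xi_N^2h_N(\log N)=o(\Delta)$ and
$$\Delta\gg\sigma\,\xi_N^2\sqrt{(1+\rho_N)(m+\log N)}.$$

## A Proofs in Section 3.2

### A.1 Proof of Theorem 1

**Idea of the proof.** The map $\Psi^\top$ nearly preserves lengths in the signal subspace. For a held-out pair, the remaining error is a linear form, a centered quadratic form, and a trace.

Condition on the split, and fix a fold of size $n\asymp N$. Write $X=JA_0+\Gamma^{1/2}Z$, where $A_0$ has columns $J^\top s_i$ and $Z$ has columns $g_i$. Put
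$$A=J^\top X,\qquad\tau=\operatorname{Tr}\Gamma_\perp,\qquad\zeta=\sigma^2N+\|\Gamma_\perp\|_F\sqrt N=N\theta_{\min}\widetilde a_N.$$

*Step 1: the Gram matrix.* For a unit vector $v$, the vector $Zv$ is standard. Apply (T2) with $t=3N$ at each point of the net (T3). For any fixed symmetric $M$, this gives, w.o.p.,
$$\|Z^\top MZ-(\operatorname{Tr}M)I\|\lesssim\|M\|_F\sqrt N+\|M\|N.\tag{7}$$
Take $M=\Gamma^{1/2}P_\perp\Gamma^{1/2}$, which has the same nonzero eigenvalues as $\Gamma_\perp$. Then $G=A^\top A+Z^\top MZ$, so $\|G-A^\top A-\tau I\|\lesssim\zeta$. Since $m<n$, the matrix $A^\top A$ is singular. Weyl's inequality therefore gives
$$|\lambda_{\min}(G)-\tau|\lesssim\zeta,\qquad\|\widetilde G-A^\top A\|\lesssim\zeta.\tag{8}$$

Next take $M=\Gamma^{1/2}JJ^\top\Gamma^{1/2}$, which has rank at most $m$ and norm at most $\sigma^2$. By (7), $\|A-A_0\|^2\lesssim\sigma^2N=o(N\theta_{\min})$. By (T4) and $m\log N=o(N)$, w.o.p. $\frac n2\Sigma\preceq A_0A_0^\top\preceq\frac{3n}2\Sigma$. Together with (8), these bounds yield
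$$N\theta_{\min}\lesssim\lambda_m(\widetilde G)\le\lambda_1(\widetilde G)\lesssim N\theta_{\max},\qquad\lambda_{m+1}(\widetilde G)\lesssim\zeta.$$
Thus $\lambda_1/\lambda_m=o(\log N)$ and $\lambda_{m+1}/\lambda_1=o(1/\log N)$, so $\widetilde m=m$.

*Step 2: the fold map.* Since $Q^\top\widetilde GQ=I_m$,
$$(\Psi^\top J)(\Psi^\top J)^\top=I_m+Q^\top(A^\top A-\widetilde G)Q,\qquad\Psi^\top\Psi=I_m+\lambda_{\min}(G)Q^\top Q.$$
Also $\|Q\|^2\lesssim1/(N\theta_{\min})$. By (8), the square matrix $\Psi^\top J$ has singular values $1+O(\widetilde a_N)$, and $\|\Psi\|^2\lesssim1+\rho_N$.

*Step 3: a held-out pair.* Let $i,j$ lie outside the fold. Condition on the data of the fold and on all signals. Put
$$u=\Psi^\top(s_i-s_j),\qquad F=\sqrt2\,\Psi^\top\Gamma^{1/2},\qquad g=(g_i-g_j)/\sqrt2.$$
Then $\|u\|=(1+O(\widetilde a_N))D^s_{ij}$, and $g$ is standard. The matrix $F$ has $m$ rows and satisfies $\|F\|\lesssim\sigma_*:=\sigma\sqrt{1+\rho_N}$. The expression $Y$ inside the brackets of (1) obeys
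$$Y-\|u\|^2=2\langle u,Fg\rangle+\big(\|Fg\|^2-\operatorname{Tr}F^\top F\big)+2\operatorname{Tr}\big[\Psi^\top(\Gamma-\kappa I)\Psi\big].$$
By (T2), w.o.p. the first term is $O(\sigma_*\|u\|\sqrt{\log N})$ and the second is $O(\sigma_*^2(\sqrt{m\log N}+\log N))$. The third has absolute value at most $2m\|\Psi\|^2\|\Gamma-\kappa I\|$.

If debiasing is not active, then $\|\Gamma-\kappa I\|=\sigma^2$. If it is active, then (8) and $\|\Gamma_\perp\|_F\le\sigma^2\sqrt{p-m}$ give
$$\|\Gamma-\kappa I\|\le\sigma^2\varepsilon_{\rm iso}+\frac{|\lambda_{\min}(G)-\tau|}{p-m}\lesssim\sigma^2\Big(\varepsilon_{\rm iso}+\sqrt{\tfrac N{p-m}}\Big).$$
In both cases, $|Y-\|u\|^2|\le b\|u\|+b^2$ for some $b\lesssim\widetilde b_N$.

Let $z=|\widetilde D_{ij}-\|u\||$. Then
$$z\max\{z,\|u\|\}\le\big|\widetilde D_{ij}^2-\|u\|^2\big|\le\big|Y-\|u\|^2\big|\le b\|u\|+b^2,$$
which forces $z\le2b$. A union bound over folds and pairs finishes the proof. ∎

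### A.2 Proof of Theorem 2

**Idea of the proof.** Under a suitable finite law, each of $\lfloor N/2\rfloor$ independent distances is misjudged with probability $\gtrsim N^{-1/2}$. Replacing the atoms by tiny discs makes the law regular.

The case $\sigma=0$ is trivial, so let $\sigma>0$. Identify $\mathbb R^m$ with the range of $J$, and put
$$\ell=\sigma\max\{\sqrt{\log N},(m\log N)^{1/4}\}\ge\psi_N/2.$$

*Step 1: a finite law.* Let the random vector $a$ be

- zero with probability $1/4$;
- uniform on $\{\pm\ell/\sqrt m\}^m$ with probability $1/4$;
- uniform on the $2m$ points $\pm(2m\bar\theta)^{1/2}e_j$ with probability $1/2$.

It is centered, with covariance $(\bar\theta+\ell^2/(4m))I_m$, and $\ell^2/m\le\sigma^2\log N=o(\bar\theta)$.

Let $f_0$ and $f_1$ be the densities of $a$ plus noise in the first and second cases. A Gaussian integral gives
$$\int f_1^2/f_0=\cosh^m\big(\ell^2/(m\sigma^2)\big)\le\exp\big(\ell^4/(2m\sigma^4)\big).$$
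By (T5),
$$\mathrm{KL}(f_1\|f_0)\le\min\Big\{\frac{\ell^2}{2\sigma^2},\frac{\ell^4}{2m\sigma^4}\Big\}\le\frac{\log N}2,\qquad\text{so}\qquad\int\min\{f_0,f_1\}\ge\frac1{2\sqrt N}.$$

*Step 2: disjoint pairs.* Observe i.i.d. copies $a_1,\dots,a_N$ in noise. Given the data, the distances $\|a_{2i-1}-a_{2i}\|$ are independent. Their posterior laws $\pi_i$ each depend only on the corresponding pair of observations.

No estimate is at distance less than $\ell/2$ from both $0$ and $\ell$. The posterior probability that all errors are below $\ell/2$ is therefore at most $\prod_i(1-\min\{\pi_i(0),\pi_i(\ell)\})$. The factors are independent. Keeping only the outcomes where $a_{2i-1}=0$ and $a_{2i}$ falls in the first or second case,
$$\mathbb E\min\{\pi_i(0),\pi_i(\ell)\}\ge\frac1{16}\iint f_0(x)\min\{f_0(y),f_1(y)\}\,dx\,dy\ge\frac1{32\sqrt N}.$$
So every estimator has all errors below $\ell/2$ with probability at most $\exp(-\lfloor N/2\rfloor/(32\sqrt N))$.

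*Step 3: discs.* Let $q(a)$ be the mass of the atom $a$. Let $y$ be independent and uniform in the unit ball of $\mathbb R^d\subseteq\mathbb R^m$. Define
$$s=a+L\,q(a)^{1/d}y.$$
Choose $0<L\le\min\{\psi_N/40,\sigma/N^2\}$ so small that the resulting discs are disjoint and the covariance and norm bounds of $\mathcal P_N$ hold. The law is centered. On every disc it equals $d$-dimensional volume, normalized so that a ball of radius $L$ has mass one.

Take $R$ below all the disc radii and below half the distance between any two discs. For $t\le R$, a ball of radius $t$ around a point of a disc contains a sub-disc of radius $t/2$. Its mass thus lies between $2^{-d}(t/L)^d$ and $(t/L)^d$. The shell in (3) has mass at most
$$\{(1+u)^d-(1-u)^d\}(t/L)^d\le2^du(t/L)^d.$$
Hence the model belongs to $\mathcal P_N$.

Passing from $a_i$ to $s_i$ changes each distance by at most $2L$, and $\psi_N/5+2L\le\ell/2$. By (T5), it changes the joint law of $(a_i)_i$ and the observations by at most $NL/\sigma\le1/N$ in total variation. The theorem now follows from Step 2. ∎

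## B Proofs in Section 3.3

**Idea of the proofs.** Lemma B.1 identifies the sample with a partition of the support. Lemma B.3 is then applied twice, once on $[N]$ and once on the support. All limits are uniform over admissible $k$, by (4).

### B.1 Three lemmas

**Lemma B.1 (One piece per observation).** Let $S$ be a compact set, and let $c_1,C_1>0$ be constants with
$$c_1(t/L)^d\le\mu(S\cap\mathbb B(x,t))\le C_1(t/L)^d\qquad(x\in S,\ 0<t\le R).$$
Then, w.o.p., the following hold for all admissible $k$.

(a) There is a partition of $S$ into sets $V_i$, indexed by the $i$ with $s_i\in S$, such that
$$V_i\subseteq\mathbb B(s_i,2\beta h),\qquad N\mu(V_i)=1+O(\beta).$$

(b) For each fixed $v>0$, uniformly over $x\in S$,
$$(c_1-o(1))v^dk\le\#\{i:s_i\in S\cap\mathbb B(x,vh)\}\le(C_1+o(1))v^dk.$$

*Proof.* Take a maximal subset of $S$ with mutual distances greater than $\beta h$, and split $S$ into its Voronoi cells. Each cell has diameter at most $2\beta h$ and contains all points of $S$ within $\beta h/2$ of its center. The expected number of signals in a cell is thus at least
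$$c_12^{-d}k\beta^d=c_12^{-d}\beta^{-2}\log N\ge1.$$
In particular, there are at most $N$ cells. By (T1) with $u=C\beta$ and a union bound over cells and $k$, w.o.p. every cell count is $1+O(\beta)$ times its mean.

The upper mass bound shows that $\mu$ has no atoms in $S$. We can therefore divide each cell into parts of equal mass, one for each signal in it. This proves (a).

For (b), the pieces of the signals in $S\cap\mathbb B(x,vh)$ cover $S\cap\mathbb B(x,(v-2\beta)h)$ and lie inside $S\cap\mathbb B(x,(v+2\beta)h)$. Compare masses, using $N(h/L)^d=k$. ∎

**Lemma B.2 (Order statistics).** On $\mathcal E_D$, the radii selected from $D$ and $D^s$ on any active set satisfy $|r-r_s|\le C_D(a_Nr_s+b_N)$.

*Proof.* Each $D_{ij}$ lies between the images of $D^s_{ij}$ under the increasing maps $t\mapsto(1\pm C_Da_N)t\pm C_Db_N$. Order statistics preserve entrywise inequalities and commute with increasing maps. Apply this within each row, and then across rows. ∎

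**Lemma B.3 (Perturbing the distances).** Let $t,t'\ge0$ be symmetric measurable functions on the square of a probability space $(\Omega,P)$. Suppose that $|t'-t|\le\varepsilon(1+t)$, with $0<\varepsilon\le1/6$.

(a) Wherever exactly one of $t,t'$ is at most $1$, we have $|t-1|<3\varepsilon$.

(b) Suppose also that, for every $x$,
$$P\{y:t(x,y)\le1\}\le q,\qquad P\{y:|t(x,y)-1|<3\varepsilon\}\le q\varepsilon.$$
Then the operators $T,T'$ with kernels $w(t),w(t')$ satisfy $\|T\|\lesssim q$ and $\|T'-T\|\lesssim q\varepsilon$.

*Proof.* In case (a), $|t-1|\le|t-t'|\le\varepsilon(2+|t-1|)$, which gives the claim. Where both values are at most $1$, we have $|t^2-t'^2|\le4\varepsilon$. Where both exceed $1$, both kernels vanish. Hence
$$|w(t')-w(t)|\le4\Lambda_W\varepsilon\,\mathbf 1\{t\le1\}+M_W\mathbf 1\{|t-1|<3\varepsilon\},$$
and (b) follows from the Schur test (T6). ∎

### B.2 Proofs of Proposition 3 and Theorems 4 and 5

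Work on the event of Lemma B.1, with $S=\operatorname{supp}\mu$ and $(c_1,C_1)=(c_g,C_g)$.

*Step 1: the radius.* Recall that $C_g/C_h\le1/(4e)$ and $c_gC_h\ge16$. By Lemma B.1(b), a ball around any $s_i$ contains fewer than $k$ signals at radius $C_h^{-1/d}h$, and more than $k$ at radius $C_h^{1/d}h$. All clean $k$-th neighbor distances thus lie in $\mathcal H(k)$, and so does $r_s$ for every $\omega$. The same lemma gives $|\mathcal N_i^s|\asymp k$.

From now on, work also on $\mathcal E_D$. Lemma B.2 gives $|r/r_s-1|\lesssim a_N+b_N/h$. Consequently, for a constant $C\ge1$ and all $i,j$, including $i=j$,
$$\Big|\frac{D_{ij}}r-\frac{D^s_{ij}}{r_s}\Big|\le C\delta\Big(1+\frac{D^s_{ij}}{r_s}\Big).\tag{9}$$

*Step 2: comparison on the sample.* Put $\varepsilon=C\delta$, so that $\varepsilon k\ge\log N$. Round $r_s$ to the nearest multiple $r'$ of $h/k$. The relative rounding error is $O(1/k)=o(\varepsilon)$, so
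$$|D^s_{ij}/r_s-1|<3\varepsilon\quad\Longrightarrow\quad|D^s_{ij}/r'-1|<4\varepsilon.$$
There are $O(k)$ possible values of $r'$, all of order $h$. Fix one of these deterministic values. Given $s_i$, the number of $j$ satisfying the right-hand inequality is binomial, with mean $O(\varepsilon k)$ by (3). By (T1) and a union bound over $i$, $k$, and $r'$, w.o.p. all these numbers are $O(\varepsilon k)$.

Apply Lemma B.3 to the uniform law on $[N]$, with $t=D^s/r_s$, $t'=D/r$, and $q\asymp k/N$. Part (a) gives $|\mathcal N_i\triangle\mathcal N_i^s|\lesssim\delta k$, which completes Proposition 3. The diagonals cancel in $T'-T$, so $T'-T=K-K^s$. Part (b) and Weyl's inequality give Theorem 4(a).

*Step 3: comparison on the support.* With the pieces of Lemma B.1, define the isometry
$$Uv=\sum_{i=1}^Nv(i)\,\mu(V_i)^{-1/2}\mathbf 1_{V_i}.$$
If some Voronoi cell is empty, define $U$ from a fixed partition into $N$ sets of equal mass instead.

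For $x\in V_i$ and $y\in V_j$, put
$$t(x,y)=\frac{\|x-y\|}{r_s},\qquad t'(x,y)=\frac{D_{ij}}r,\qquad f(x)=(N\mu(V_i))^{-1/2}=1+O(\beta).$$
Since $|D^s_{ij}-\|x-y\||\le4\beta h$, inequality (9) gives $|t'-t|\lesssim(\delta+\beta)(1+t)$. The mass conditions of Lemma B.3, with $P=\mu$ and $q\asymp k/N$, are just (2) and (3) at radius $r_s$. Here $T=\mathcal K$, so
$$\|\mathcal K\|\lesssim\frac kN,\qquad\|T'-\mathcal K\|\lesssim\frac kN(\delta+\beta).$$

For any matrix $M$, the operator $UMU^*$ has kernel $M_{ij}/\sqrt{\mu(V_i)\mu(V_j)}$ on $V_i\times V_j$. Writing $f$ also for multiplication by $f$, we get
$$UKU^*=fT'f-\frac{W(0)}NUU^*.$$
Since $f=1+O(\beta)$ and $1/N\le(k/N)\delta$,
$$\|UKU^*-\mathcal K\|\lesssim\frac kN(\delta+\beta).\tag{10}$$
As $\gamma_j(UKU^*)=\lambda_j^+$, Lemma D.1 gives Theorem 5(a). The matrix $D^s$ is itself a valid input, so (10) also holds for $K^s$.

*Step 4: eigenvectors.* Let $\mathfrak g=\operatorname{gap}_j(\mathcal K)$. By (5), the bound in (10) is $o(\mathfrak g)$. Apply Lemma D.1 to three pairs of operators.

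- The pair $(\mathcal K,UKU^*)$ gives Theorem 5(b).
- The pair $(\mathcal K,UK^sU^*)$ gives $\operatorname{gap}_j(UK^sU^*)\ge\mathfrak g/2$.
- The pair $(UK^sU^*,UKU^*)$ then gives $\|v_j-\chi v_j^s\|\lesssim\|K-K^s\|/\mathfrak g\lesssim(k/N)\delta/\mathfrak g$.

Finally,
$$\|\lambda_jv_j-\chi\lambda_j^sv_j^s\|\le|\lambda_j-\lambda_j^s|+\|K^s\|\,\|v_j-\chi v_j^s\|.$$
Since $\|K^s\|\lesssim k/N$ and $\mathfrak g\le\|\mathcal K\|\lesssim k/N$, both terms are $O((k/N)^2\delta/\mathfrak g)$. This proves Theorem 4(b). ∎

## C Proofs in Section 4

### C.1 Proofs of Theorems 6 and 7

**Idea of the proof.** Small balls around core points all hold on the order of $k$ signals. This locates the radius, connects each core, and supplies a clique that outweighs the observations in $\mathcal O$. We prove both theorems at once. In Theorem 6, $\mathcal O$ is empty almost surely.

*Step 1: the range of $k$.* The permitted counts are the integers below $N$ in $[k_-,k_+]$, where
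$$k_-=\max\Big\{C_hN\Big(\frac{\xi_N\max\{b_N,h_N(\log N)\}}L\Big)^d,\ \xi_NN\alpha_{\rm out}\Big\},\qquad k_+=\frac N{C_h}\Big(\frac\Delta{2\xi_NL}\Big)^d.$$
The hypotheses give $\log N\le k_-=o(k_+)$. The lower bound in (2) at radius $\Delta$ gives $\Delta\lesssim L$, so $k_+=o(N)$. Hence permitted counts exist, and $\alpha_{\rm out}\to0$. By (T1), w.o.p.
$$|\mathcal O|\lesssim N\alpha_{\rm out}+\log N=o(k).\tag{11}$$

*Step 2: ball counts.* Each core has $\mu(S_b)\ge c_\alpha-\alpha_{\rm out}\ge c_\alpha/2$. A ball of radius at most $\Delta/2$ centered in one core meets no other core. So Lemma B.1 applies to $S=\bigcup_bS_b$, with $R=\Delta/2$, $c_1=c_\alpha c_g/2$, and $C_1=C_g$.

Define constants $v,v'$ by $C_1v^d=1/2$ and $c_1v'^d=2$. Since $h=o(\Delta)$, Lemma B.1(b) and (11) show that, w.o.p., for every $b$ and every $x\in S_b$:

(i) $\mathbb B(x,vh)$ contains fewer than $k$ signals in total;

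(ii) $\mathbb B(x,v'h)$ contains more than $k$ signals from $S_b$;

(iii) $\mathbb B(x,vh/4)$ contains at least $ck$ signals from $S_b$, for a constant $c>0$.

The next three steps are deterministic on these events and $\mathcal E_D$. Let $\mathcal C_b=\{i:s_i\in S_b\}$. Call an active set *intact* if it is a union of one or more whole sets $\mathcal C_b$ and a subset of $\mathcal O$.

*Step 3: the radius on an intact set $I$.* By (ii), $|I|>k$. By (i) and (ii), each index in $I\setminus\mathcal O$ has its clean $k$-th neighbor distance in $[vh,v'h]$. If $\mathcal O$ is empty, then $r_s\in[vh,v'h]$ for every level $\omega$. In Theorem 7, the bound (11) and $|I|>k$ give
$$|\mathcal O|<\lceil\omega|I|\rceil\le|I|-|\mathcal O|,$$
so the same conclusion holds.

By Lemma B.2, $r=r_s+o(h)>0$. On $\mathcal E_D$, it follows that
$$D^s_{ij}\le vh/2\ \Longrightarrow\ D_{ij}\le r,\qquad D^s_{ij}\ge\Delta\ \Longrightarrow\ D_{ij}>r.\tag{12}$$

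*Step 4: the components.* By (12), no edge joins two communities. Let $\mathcal C_b\subseteq I$. By (iii), the closed balls $\mathbb B(s_i,vh/4)$, $i\in\mathcal C_b$, cover the connected set $S_b$. Their intersection graph is therefore connected. Intersecting balls have adjacent centers by (12), so $\mathcal C_b$ lies in one component.

By (iii) and (12), $\mathcal C_b$ also contains a clique of size at least $ck$. Testing against the indicator of this clique shows that the block of $K$ on its component has largest eigenvalue at least $c_W(ck-1)/|I|>0$. A component contained in $\mathcal O$ has all row sums, and hence all eigenvalues, at most $M_W|\mathcal O|/|I|=o(k/|I|)$. Thus each component that attains $\lambda_1(K)$ consists of exactly one whole $\mathcal C_b$ and a subset of $\mathcal O$.

*Step 5: extraction.* By (T7), the leading projector is $\sum_Hu_Hu_H^\top$, where $H$ ranges over the components attaining $\lambda_1(K)$ and $u_H$ has support exactly $H$. Each nonzero column is a multiple of a single $u_H$. The stage therefore removes one whole $\mathcal C_b$ and possibly some indices of $\mathcal O$.

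The set $[N]$ is intact. By induction, the active set stays intact, the algorithm completes, and the $B$ sets $\mathcal C_b$ receive $B$ distinct labels. Hence $\eta_N\le|\mathcal O|/N$. With (11), this proves both probability statements. The expectation bound follows from $\mathbb E|\mathcal O|\le N\alpha_{\rm out}$ and $\eta_N\le1$. ∎

### C.2 Proof of Corollary 8

Fix $\nu$. Theorem 1 provides a constant $C_D$ for which $\mathbb P(\mathcal E_D^c)\le C_\nu N^{-\nu}$. Admissibility does not depend on $C_D$. Add this probability to each failure probability and to the expectation bound. ∎

## D Technical lemmas

We use the following standard facts.

**(T1) Chernoff bounds.** If $Z$ is binomial with mean $M$, then $\mathbb P\{|Z-M|>uM\}\le2e^{-u^2M/3}$ for $0<u<1$, and $\mathbb P\{Z>2M+t\}\le e^{-t}$ for $t>0$.

**(T2) Hoeffding and Hanson–Wright inequalities** [14, 15]. Let $g$ be standard, and let $u$ and $M$ be fixed. Then $\langle u,g\rangle$ has sub-Gaussian norm $O(\|u\|)$. For $t>0$, except with probability $4e^{-t}$,
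$$|\langle u,g\rangle|\le C\|u\|\sqrt t,\qquad|g^\top Mg-\operatorname{Tr}M|\le C(\|M\|_F\sqrt t+\|M\|t).$$

**(T3) Nets** [15, Chapter 4]. There is a set of at most $9^n$ unit vectors in $\mathbb R^n$ over which $\max_v|v^\top Hv|\ge\|H\|/2$ for every symmetric $H$.

**(T4) Matrix Chernoff bound** [16, Theorem 1.1]. Let $y_1,\dots,y_n$ be independent, with $\mathbb Ey_iy_i^\top=I_m$ and $\|y_i\|^2\le M$. Except with probability $2me^{-cn/M}$, all eigenvalues of $n^{-1}\sum_iy_iy_i^\top$ lie in $[1/2,3/2]$.

**(T5) Testing bounds** [17, Section 2.4]. Relative entropy is convex, and for densities $f_0,f_1$,
$$\mathrm{KL}(f_1\|f_0)\le\log\int f_1^2/f_0,\qquad\int\min\{f_0,f_1\}\ge\tfrac12e^{-\mathrm{KL}(f_1\|f_0)}.$$
The laws $\mathcal N(x,\sigma^2I)$ and $\mathcal N(y,\sigma^2I)$ have relative entropy $\|x-y\|^2/(2\sigma^2)$ and total variation distance at most $\|x-y\|/\sigma$.

**(T6) Schur test.** An operator on $L^2(P)$ with symmetric kernel $H$ has norm at most $\sup_x\int|H(x,y)|\,P(dy)$.

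**(T7) Perron–Frobenius theorem.** A symmetric nonnegative matrix with a connected graph has a simple largest eigenvalue, with a strictly positive eigenvector.

**Lemma D.1 (Weyl and Davis–Kahan bounds).** Let $T,T'$ be compact and self-adjoint, and put $\varepsilon=\|T-T'\|$. Then $|\gamma_i(T)-\gamma_i(T')|\le\varepsilon$ for all $i$. If $\mathfrak g=\operatorname{gap}_j(T)>4\varepsilon$, then
$$\operatorname{gap}_j(T')\ge\mathfrak g/2,\qquad\min_{\chi=\pm1}\|\phi_j(T')-\chi\phi_j(T)\|\le2\varepsilon/\mathfrak g.$$

*Proof.* The first claim is Weyl's inequality, and it implies the gap bound. Since $\gamma_i(T)\to0$, we have $\gamma_j(T)\ge\mathfrak g$. So $\phi=\phi_j(T)$ and $\phi'=\phi_j(T')$ both exist.

On the orthogonal complement of $\phi'$, the spectrum of $T'$, including its nonpositive part, is at distance at least $\mathfrak g-\varepsilon$ from $\gamma_j(T)$. Hence
$$(\mathfrak g-\varepsilon)\sqrt{1-\langle\phi,\phi'\rangle^2}\le\|(T'-\gamma_j(T))\phi\|\le\varepsilon.$$
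The result follows from $\min_\chi\|\phi'-\chi\phi\|^2\le2(1-\langle\phi,\phi'\rangle^2)$. ∎
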